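# A SHORT CONVERGENCE PROOF FOR THE PROJECTION BFGS METHOD FOR LIPSCHITZ MONOTONE EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and Li showed that their projection BFGS method converges globally for every monotone, Lipschitz continuous equation in $\mathbb R^n$ that has a solution. Their proof depends on a theorem of Byrd and Nocedal, which comes from a trace and log-determinant potential. We give a short, self-contained proof under the same assumptions, in which that theorem is replaced by a dimension count. If the residuals stayed away from zero, the method would produce, in the limit, $n+1$ linearly independent directions in $\mathbb R^n$. This follows from a single identity, obtained by summing the update formula.

## 1. Introduction

We are concerned with the system

$$F(x)=0, \tag{1.1}$$

where the map $F:\mathbb R^n\to\mathbb R^n$ is monotone and Lipschitz continuous. That is, for some $L>0$ and all $x,y\in\mathbb R^n$,

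$$\langle F(x)-F(y),x-y\rangle\ge 0,\qquad \|F(x)-F(y)\|\le L\|x-y\|. \tag{1.2}$$

Such systems include the optimality conditions of smooth convex problems with Lipschitz gradients. In general, however, $F$ is neither differentiable nor a gradient.

Solodov and Svaiter [6] globalized Newton's method for monotone equations by projecting each iterate onto a hyperplane that separates it from the solutions. Zhou and Li [8] combined this step with the modified BFGS update of Li and Fukushima [3], and proved that the resulting method converges whenever (1.1) is solvable [8, Theorem 3.3].

The difficulty is that no uniform bounds are available for the BFGS matrices $B_k$ or their inverses. In [8] it is met by quoting the theorem of Byrd and Nocedal [1], which gives two-sided bounds on the action of $B_k$ along the search direction for a fixed proportion of the indices. That theorem requires the recursion for $\det B_k$, an analysis of the potential $\operatorname{tr}B_k-\ln\det B_k$, and a counting argument. The pairing of trace and determinant goes back to Powell [5], and it also underlies the streamlined BFGS proofs for minimization in [4, Section 6.4] and [2]. For nonsmooth convex minimization, Xie [7] works instead with sums of principal minors of all orders.

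In this paper we prove the full theorem of Zhou and Li without the determinant recursion, a matrix potential, or two-sided bounds on $B_k$. We use a feature of their method: the residual $F(x_k)$ changes very little between late iterations. If the residuals stay away from zero, the line search then makes suitable runs of $n+1$ consecutive directions nearly orthogonal to all residuals of the run. The update formula, in turn, makes each of these directions nearly orthogonal to the earlier secant vectors of the run, but not to its own. There is no room for this in $\mathbb R^n$.

Several ingredients are borrowed. The projection estimate is from [6]. The use of the last rejected trial step and the final passage to convergence of the whole sequence are as in [6, 8]. The trace bound is Powell's [5]. The splitting (2.6) below is standard; Xie [7, Lemmas 1 and 2] also telescopes it, testing it on the vector from a minimizer to the iterate. The dimension count is an asymptotic relative of the classical conjugacy argument for finite termination on quadratics [4, Section 6.3]. What we add is its use, through (3.2), in place of the Byrd–Nocedal theorem. We have not found this in earlier work.

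Section 2 recalls the method and checks that it is well defined. Section 3 contains the convergence proof, and Section 4 comments on its scope.

## 2. Algorithm

The following is the method of [8]. We abbreviate $F(x_k)$ to $F_k$.

**Algorithm 1 (Zhou and Li).**

**Step 0.** Fix $x_0\in\mathbb R^n$, $\beta,\sigma\in(0,1)$, $h>0$ and $r\ge0$. Put $B_0=I$ and $k=0$.

**Step 1.** Solve $B_kd_k=-F_k$. If $d_k=0$, stop at $x_k$.

**Step 2.** Let $\alpha_k$ be the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ for which

$$-\langle F(x_k+\alpha d_k),d_k\rangle\ge\sigma\alpha\|F(x_k+\alpha d_k)\|\,\|d_k\|^2. \tag{2.1}$$

Put $s_k=\alpha_kd_k$ and $z_k=x_k+s_k$. If $F(z_k)=0$, stop at $z_k$.

**Step 3.** Put

$$x_{k+1}=x_k-\frac{\langle F(z_k),x_k-z_k\rangle}{\|F(z_k)\|^2}F(z_k). \tag{2.2}$$

**Step 4.** With $y_k=F(z_k)-F_k+h\|F_k\|^rs_k$, put

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}. \tag{2.3}$$

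Increase $k$ by one and return to Step 1.

**Remarks.** Assume (1.2). Suppose that $B_k$ is symmetric positive definite and $d_k\ne0$, so that $F_k\neq0$. Write

$$q_k=d_k^TB_kd_k=-\langle F_k,d_k\rangle>0,\qquad u_k=d_k/\|d_k\|.$$

(i) As $\alpha\to0$, the left side of (2.1) tends to $q_k$ and the right side to $0$. Hence $\alpha_k$ exists.

(ii) By (1.2),

$$y_k^Ts_k\ge h\|F_k\|^r\|s_k\|^2>0,\qquad \|y_k\|\le(L+h\|F_k\|^r)\|s_k\|. \tag{2.4}$$

Therefore $v_k=y_k/\sqrt{y_k^Ts_k}$ satisfies

$$\langle v_k,u_k\rangle\ge\sqrt{h\|F_k\|^r},\qquad \|v_k\|^2\le\frac{(L+h\|F_k\|^r)^2}{h\|F_k\|^r}. \tag{2.5}$$

(iii) Since $B_ks_k=-\alpha_kF_k$, the update (2.3) reads

$$B_{k+1}=A_k+v_kv_k^T,\qquad A_k:=B_k-\frac{F_kF_k^T}{q_k}. \tag{2.6}$$

The Cauchy–Schwarz inequality for the inner product defined by $B_k$ shows that $A_k$ is positive semidefinite, with kernel spanned by $u_k$. As $\langle v_k,u_k\rangle>0$, the matrix $B_{k+1}$ is symmetric positive definite. By induction, the algorithm is well defined.

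## 3. Convergence property

We assume (1.2) throughout and begin with two lemmas. The first is all that we need about the update.

**Lemma 3.1.** *If Algorithm 1 does not stop, then for all $0\le i<j$,*

$$\sum_{k=1}^{j}\frac{\|F_k\|^2}{q_k}\le n+\sum_{k=0}^{j-1}\|v_k\|^2, \tag{3.1}$$

$$\langle v_i,u_j\rangle^2\le\sum_{k=i+1}^{j}\frac{\langle F_k,u_j\rangle^2}{q_k}. \tag{3.2}$$

*Proof.* By (2.6), $A_k+v_kv_k^T=A_{k+1}+F_{k+1}F_{k+1}^T/q_{k+1}$. Summation gives

$$A_i+\sum_{k=i}^{j-1}v_kv_k^T=A_j+\sum_{k=i+1}^{j}\frac{F_kF_k^T}{q_k},$$

in which every term is positive semidefinite. For (3.1), take the trace with $i=0$ and use $\operatorname{tr}A_0\le n$. For (3.2), evaluate both quadratic forms at $u_j$ and use $A_ju_j=0$. $\square$

The second is the projection estimate of [6, 8], which we prove for completeness.

**Lemma 3.2.** *If $F(\bar x)=0$ and $x_{k+1}$ is generated, then $\|x_{k+1}-x_k\|\ge\sigma\|s_k\|^2$ and*

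$$\|x_{k+1}-\bar x\|^2\le\|x_k-\bar x\|^2-\|x_{k+1}-x_k\|^2. \tag{3.3}$$

*Proof.* Put $e=F(z_k)/\|F(z_k)\|$ and $\tau=\langle e,x_k-z_k\rangle$. Then $x_{k+1}=x_k-\tau e$, and (2.1) gives $\tau\ge\sigma\|s_k\|^2$. Monotonicity gives $\langle e,z_k-\bar x\rangle\ge0$, that is, $\langle e,x_k-\bar x\rangle\ge\tau$. Hence

$$\|x_{k+1}-\bar x\|^2=\|x_k-\bar x\|^2-2\tau\langle e,x_k-\bar x\rangle+\tau^2\le\|x_k-\bar x\|^2-\tau^2.\qquad\square$$

We can now prove the theorem of Zhou and Li.

**Theorem 3.3.** *Let $F$ be monotone and Lipschitz continuous, and let (1.1) have a solution. Then the iterates of Algorithm 1 satisfy (3.3) for every solution $\bar x$, and in particular they are bounded. Either the algorithm stops at a solution, or $\{x_k\}$ is infinite, $\|x_{k+1}-x_k\|\to0$, and $\{x_k\}$ converges to a solution.*

*Proof.* Lemma 3.2 gives (3.3) and boundedness. Both stopping rules return a zero of $F$, so assume that the algorithm does not stop. Then (3.3) implies $\sum_k\|x_{k+1}-x_k\|^2<\infty$, and Lemma 3.2 yields

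$$x_{k+1}-x_k\to0,\qquad s_k\to0. \tag{3.4}$$

It suffices to show that $\liminf_k\|F_k\|=0$. Indeed, some accumulation point $\hat x$ of $\{x_k\}$ is then a solution, and $\|x_k-\hat x\|$, being nonincreasing by (3.3), tends to zero.

Suppose the contrary. Since no $F_k$ vanishes, there are constants with $0<\varepsilon\le\|F_k\|\le C$ for all $k$. By (2.5), there are $\mu,M>0$ such that

$$\langle v_k,u_k\rangle\ge\mu,\qquad\|v_k\|\le M\qquad\text{for all }k. \tag{3.5}$$

By (3.1), the averages of the numbers $1/q_k$ are bounded. So their sums over the blocks $J_t=\{t,\dots,t+n\}$ cannot tend to infinity, and there are a constant $\Gamma$ and an infinite index set $K$ with

$$\sum_{k\in J_t}\frac1{q_k}\le\Gamma\qquad(t\in K). \tag{3.6}$$

All limits below are taken as $t\to\infty$ in $K$. They are uniform over indices in $J_t$.

For $j\in J_t$ we have $1/\Gamma\le q_j\le C\|d_j\|$, so $\alpha_j\le C\Gamma\|s_j\|\to0$. Thus for large $t$ the trial point $z_j'=x_j+s_j/\beta$ was rejected in (2.1), which means that $-\langle F(z_j'),u_j\rangle<\sigma\|F(z_j')\|\,\|s_j\|/\beta$. The points $z_j'$ are bounded, so Lipschitz continuity and (3.4) give

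$$0<-\langle F_j,u_j\rangle\le\bigl(L+\sigma\|F(z_j')\|\bigr)\|s_j\|/\beta\to0.$$

For $k,j\in J_t$ we also have $F_k-F_j\to0$, by (3.4) and $|k-j|\le n$. Therefore $\langle F_k,u_j\rangle\to0$. Now (3.2) and (3.6) give

$$\langle v_i,u_j\rangle^2\le\Gamma\max_{k\in J_t}\langle F_k,u_j\rangle^2\to0\qquad(i,j\in J_t,\ i<j). \tag{3.7}$$

Consider the matrices $G_t=(\langle v_i,u_j\rangle)_{i,j\in J_t}$ of order $n+1$. Each is singular, because $n+1$ vectors $u_j$ in $\mathbb R^n$ are linearly dependent. Their entries are bounded by $M$, so a subsequence of $\{G_t\}_{t\in K}$ converges, and its limit is singular. But by (3.7) and (3.5), this limit is lower triangular with diagonal entries at least $\mu>0$. This contradiction proves the theorem. $\square$

## 4. Final remark

The proof uses the Lipschitz condition only on a ball containing the points $x_k$, $z_k$ and $z_j'$, whose boundedness follows from Lemma 3.2. It uses $B_0=I$ only for positive definiteness and for the constant $n=\operatorname{tr}B_0$ in (3.1). Theorem 3.3 therefore also holds for monotone, locally Lipschitz maps having a zero, and for any symmetric positive definite $B_0$.

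The argument does not reprove the theorem of Byrd and Nocedal, which applies to arbitrary update pairs with uniform curvature bounds. It exploits the additional facts that $B_ks_k$ is parallel to $F_k$ and that $F_{k+1}-F_k\to0$, which make that general theorem unnecessary here.
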